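# Identifying Feedback between Clusters of Nodes Induced by Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a latent factor causal model can be identified when its graph has directed cycles. In these models, introduced by Squires et al. (2022) to describe gene regulation, each observed variable is a child of one latent factor and may be a parent of others. We show that acyclicity can be dropped. Suppose that each factor has at least three children, none of them also its parent, that no factor has exactly one parent, and that at least one of the possible edges between any two clusters is absent. Then, for generic parameters, the true model is the unique sparsest model of this kind that fits the covariance matrix. This determines the number of factors, the clusters, every edge with its direction, and all parameters up to the signs of the factors. The theorem becomes false if the one absent edge is not required. It is also out of reach of rank-based methods: we exhibit a feedback loop that satisfies exactly the same rank constraints as its reversal. Our proof instead reads the clusters from the tangent space to the variety of precision matrices.

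## 1 Introduction

Latent variables and feedback are two of the main obstacles to learning a causal graph from observational data. Either one can make different graphs produce the same distribution. When both are present, guarantees usually stop at an equivalence class.

Squires et al. (2022) addressed the first obstacle with *latent factor causal models* (LFCMs). In their motivating example, a hidden factor regulates a cluster of genes, and some of those genes act on the factors of other clusters. They showed that an acyclic LFCM can be recovered exactly. Their algorithm uses vanishing tetrads to find childless variables with a common parent, removes them, and repeats. Gene regulation, however, is full of feedback. In a cyclic network every observed variable may have a child, and then the procedure has nowhere to start. *Does the covariance matrix still determine the clusters and the edges?*

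**Contributions.** We show that it does. In Section 2, we define cyclic LFCMs. Their loops may overlap arbitrarily, two clusters may regulate each other, and no observed variable needs to be childless. We also weaken the double-parent assumption of Squires et al.

In Section 3, we describe the tangent space of the model. Modulo this space, changes to the diagonal of the precision matrix at two children of the same factor are proportional. This relation takes over the role of the tetrad. In Section 4, we use it to identify the graph and the parameters (Theorem 1) and obtain a consistent estimator (Theorem 2). In Section 5, we show that rank constraints determine neither the clusters nor the direction of a loop, and that none of our three conditions on the parents of factors can be removed.

### 1.1 Related Work

**Acyclic models with latent variables.** Tetrads, and more generally the rank constraints described by trek separation (Sullivant et al., 2010), underlie most covariance-based methods, including those of Silva et al. (2006) and Squires et al. (2022). Dong et al. (2024) use them to recover Markov equivalence classes of a broad family of graphs in which observed variables may cause latent ones. Ng et al. (2024) and Dong et al. (2026) give score-based methods. These identifiability results all assume acyclicity.

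**Models with feedback.** Spirtes (2013) extends entailed rank constraints to cyclic models. Ghassami et al. (2020) characterize equivalence of fully observed Gaussian cyclic models through rotations, a viewpoint that we use in our last stage. Améndola et al. (2020) allow correlated errors. Khorasani et al. (2026) allow exogenous latent variables and prove consistency up to a form of equivalence. With non-Gaussian noise, Wang (2023) studies feedback involving latent factors, and Dai et al. (2026) characterize equivalence for arbitrary latent structure and cycles. We know of no earlier result that identifies a single cyclic graph with unknown, non-exogenous latent variables from a covariance matrix.

**Algebraic techniques.** Distinguishing models by linear dependencies in their Jacobians is an idea of Hollering and Sullivant (2021). Drton et al. (2023) apply it to fully observed cyclic models with equal error variances. We follow this strategy, with a dependency specific to LFCMs. We also cancel a factor by subtracting two of its children, as in Cai et al. (2019).

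## 2 Problem Setup

Let $\mathcal G$ be a directed graph on observed nodes $1,\dots,p$ and latent nodes $L_1,\dots,L_K$, with $|\mathcal G|$ edges. Write $C_k=\mathrm{ch}(L_k)$ for the $k$-th *cluster* and $P_k=\mathrm{pa}(L_k)$.

**Definition 1.** The graph $\mathcal G$, which may have directed cycles, is a *cyclic LFCM* if the following hold.

- (a) [Unique cluster] Every observed node has exactly one latent parent.
- (b) [Bipartite] Every edge joins an observed node and a latent node.
- (c) [Triple child] $|C_k|\ge3$ for all $k$.
- (d) [No lone parent] $|P_k|\ne1$ for all $k$.
- (e) [No autoregulation] $P_k\cap C_k=\emptyset$ for all $k$.
- (f) [No saturated pair] There are no $k\ne l$ with both $C_k\subseteq P_l$ and $C_l\subseteq P_k$.

Conditions (a)–(c) are those of Squires et al. Their double-parent assumption, that $|P_k\cap C_l|\ne1$ for all $k,l$, implies (d). Acyclicity implies (e) and (f). Thus every LFCM in their sense satisfies Definition 1. We call $C_k$ a *source* if $P_k=\emptyset$, and write $R$ for the union of the sources, which may be empty.

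Let $\mathbb R^S$ be the space of vectors in $\mathbb R^p$ supported on $S$, and write $v(i)$ for a coordinate of $v$. The structural equations are
$$X_i=\lambda(i)L_k+\epsilon_i\quad(i\in C_k),\qquad L_k=\beta_k^\top X+\eta_k,$$
with $\lambda(i)\ne0$ and $\beta_k\in\mathbb R^{P_k}$. The noise terms are independent and centered, with $\mathrm{Var}(\epsilon_i)=\psi(i)>0$. We fix the scale of each factor by $\mathrm{Var}(\eta_k)=1$.

Let $\lambda_k\in\mathbb R^{C_k}$ collect the loadings of $L_k$. We require $I-\sum_k\lambda_k\beta_k^\top$ to be invertible, so that the equations have a unique solution. The parameter $\theta=(\lambda,\psi,\beta)$ has
$$d(\mathcal G)=p+|\mathcal G|$$
coordinates. We write $\Sigma=\Sigma(\theta)$ for the covariance matrix of $X$, and $\Theta=\Sigma^{-1}$.

A *contrast* is a nonzero multiple of $\lambda(j)X_i-\lambda(i)X_j$, for distinct $i,j$ in one cluster. This difference equals $\lambda(j)\epsilon_i-\lambda(i)\epsilon_j$, whatever feedback is present.

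## 3 Tangent spaces and genericity assumptions

We first change coordinates. Put $D=\mathrm{diag}(1/\psi(i))$ and $s_k=\lambda_k^\top D\lambda_k$, and define
$$a_k=\frac{D\lambda_k}{\sqrt{s_k(1+s_k)}},\qquad b_k=-\sqrt{\frac{s_k}{1+s_k}}\,\beta_k,\qquad w_k=a_k+b_k .$$
Up to scale, $a_k$ is the vector of factor score weights of Bartlett (1937). Let $\sigma_k=1/(a_k^\top D^{-1}a_k)$, which equals $1+s_k$. Let $W$ be the $K\times p$ matrix with rows $w_k^\top$.

**Lemma 1.** *We have*
$$\Theta=J+W^\top W,\qquad\text{where}\quad J=D-\sum_k\sigma_ka_ka_k^\top,\tag{1}$$
*and $W$ has rank $K$.*

*Proof.* The subvectors $(X-\lambda_k\beta_k^\top X)_{C_k}$ are independent across $k$, with covariance matrices $(D^{-1}+\lambda_k\lambda_k^\top)_{C_k,C_k}$. By the Sherman–Morrison formula, the inverses are $(J+a_ka_k^\top)_{C_k,C_k}$. Now (1) follows from $J\lambda_k=0$ and $a_k^\top(x-\lambda_k\beta_k^\top x)=w_k^\top x$. Since $\Theta$ is invertible and $J$ has rank at most $p-K$, the matrix $W$ has rank $K$. ∎

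The map $\theta\mapsto(D,a,b)$ is a diffeomorphism onto the open set where $D_{ii}>0$, each $a_k$ has support $C_k$, $\sigma_k>1$, and (1) is invertible. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial in $(D,a,b)$. It then holds on an open set of full Lebesgue measure.

Write $u\odot v=uv^\top+vu^\top$ and $E_{ii}=e_ie_i^\top$. For $i\in C_k$, put $\mu(i)=\sigma_ka_k(i)/D_{ii}$. On each cluster $\mu$ is proportional to $\lambda$, and $\sum_{i\in C_k}\mu(i)a_k(i)=1$. The derivatives of (1) with respect to $D_{ii}$, $a_k(i)$ and $b_k(j)$, for $i\in C_k$ and $j\in P_k$, are
$$A_i=E_{ii}-\mu(i)^2a_ka_k^\top,\qquad B_i=w_k\odot e_i+F_i,\qquad w_k\odot e_j,\tag{2}$$
where
$$F_i=\partial J/\partial a_k(i)=2\sigma_k\mu(i)a_ka_k^\top-\sigma_k\,a_k\odot e_i .$$
Let $T_k$ be the span of the matrices (2). The *tangent space* is $T=\sum_kT_k$. We write $T^+$ for the sum over non-sources only.

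Since $\sum_ia_k(i)F_i=0$, the space $T_k$ contains $w_k\odot a_k$. It also contains $w_k\odot b_k$, and hence their difference $2(a_ka_k^\top-b_kb_k^\top)$. Combining this with $A_i$ gives our key relation:
$$E_{ii}\equiv\mu(i)^2\,b_kb_k^\top\pmod{T_k}\qquad\text{for all }i\in C_k.\tag{3}$$
Thus the diagonal directions within a cluster are parallel modulo the tangent space, and their ratios are the squared ratios of the loadings.

To use (3), we must exclude coincidences. In Appendix A, we prove that the following four conditions hold generically for **every** cyclic LFCM. A *tetrad* is an expression $\Sigma_{iu}\Sigma_{jv}-\Sigma_{iv}\Sigma_{ju}$ in four distinct nodes.

**Assumption 1 (Source faithfulness).** We have $\dim T=d(\mathcal G)$. A set $S$ of at least three observed nodes is a source if and only if all tetrads in $S$ vanish and the matrices in $T$ supported on $S\times S$ form a space of dimension at least $2|S|$.

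**Assumption 2 (Diagonal faithfulness).** If $i\notin R$, then $E_{ii}\notin T^+$. If $i,j\notin R$ lie in different clusters, then $E_{ii}$ and $E_{jj}$ are linearly independent modulo $T^+$.

**Assumption 3 (Sign faithfulness).** Let $i,j\in C_k$ be distinct, let $y\in P_k$, and let $x\ne y$ lie in the cluster of $y$. Then $\beta_k(y)\ne0$, and $\lambda(j)X_i+\lambda(i)X_j$ is correlated with both of $\lambda(x)X_y\pm\lambda(y)X_x$.

**Assumption 4 (Rotation faithfulness).** Let $i\in C_k$, let $c\in\mathbb R^K$, and let $\Omega$ be a skew-symmetric $K\times K$ matrix. If
$$c_le_i+\sum_m\Omega_{lm}w_m\in\mathbb Ra_l+\mathbb R^{P_l}\qquad\text{for every }l,\tag{4}$$
then $c_k=0$.

## 4 Methods

We identify the model in three stages. The **first stage** finds the sources, using Assumption 1. The **second stage** finds the other clusters from (3), and then the loadings up to scale and the noise variances. At this point $J$ is known, so (1) determines $W$ up to an orthogonal transformation. The **third stage** shows that this transformation can only change signs. The details are in Appendix B.

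**Theorem 1.** *Let $\mathcal G$ be a cyclic LFCM with generic parameter $\theta$. Let $\mathcal G'$ be a cyclic LFCM on the same observed nodes, with any number of latent nodes and with $|\mathcal G'|\le|\mathcal G|$. If any parameter $\theta'$ of $\mathcal G'$ satisfies $\Sigma(\theta')=\Sigma(\theta)$, then $\mathcal G'=\mathcal G$ and $\theta'=\theta$, up to relabeling the latent nodes and replacing some $L_k$ by $-L_k$.*

The bound on $|\mathcal G'|$ is needed because $\theta'$ is arbitrary and could give extra edges weight zero. If both parameters are generic, no bound is needed, since the theorem applies to whichever graph has more edges.

Theorem 1 makes a penalized fit consistent. Given the sample covariance matrix $\hat\Sigma$ of $n$ independent observations, let $\hat{\mathcal G}$ minimize
$$\inf_{\theta'}\|\hat\Sigma-\Sigma(\theta')\|+n^{-1/4}|\mathcal G'|$$
over cyclic LFCMs $\mathcal G'$. There are finitely many candidates, since $K\le p/3$.

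**Theorem 2.** *Let $\mathcal G$ be a cyclic LFCM with generic parameter, and suppose that the noise has finite fourth moments. Then $\mathbb P(\hat{\mathcal G}=\mathcal G)\to1$ as $n\to\infty$, where graphs are compared up to latent labels.*

*Proof.* Let $\mathcal G'\ne\mathcal G$ have at most $|\mathcal G|$ edges, and let $\mathcal M'$ be its semialgebraic set of covariance matrices. By Theorem 1, $\Sigma\notin\mathcal M'$. The set $\overline{\mathcal M'}\setminus\mathcal M'$ has smaller dimension than $\mathcal M'$ (Bochnak et al., 1998, §2.8), hence dimension less than $d(\mathcal G)$. The model of $\mathcal G$ has dimension $d(\mathcal G)$ by Assumption 1, so generically $\Sigma$ has positive distance from $\mathcal M'$. The score of $\mathcal G'$ therefore has a positive limit, while that of $\mathcal G$ tends to zero.

A graph with more edges pays an extra penalty of at least $n^{-1/4}$, whereas the fitting error of $\mathcal G$ is $O_{\mathbb P}(n^{-1/2})$. ∎

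## 5 Examples

### 5.1 Rank constraints do not suffice

Take $K\ge3$ factors and observed nodes $x_k,y_k,z_k$, with indices modulo $K$. Consider a loop and its reversal:
$$\mathcal G_\to:\quad L_k\to x_k,\quad L_k\to\{y_k,z_k\}\to L_{k+1},$$
$$\mathcal G_\leftarrow:\quad L_k\to x_k,\quad L_k\leftarrow\{y_k,z_k\}\leftarrow L_{k+1}.$$
Both satisfy Definition 1, and even the double-parent assumption. They have equally many edges and no cluster in common. By Theorem 1, neither can reproduce a generic covariance matrix of the other.

**Proposition 1.** *For all sets $A,B$ of observed nodes, disjoint or not, $\Sigma_{A,B}$ has the same generic rank under $\mathcal G_\to$ and $\mathcal G_\leftarrow$.*

*Proof.* By Jacobi's identity for complementary minors, it suffices to show that the same minors of the joint precision matrix of $(X,L)$ vanish identically. By rescaling the factors, we may treat all noise variances $\omega_v$ as free. The joint precision matrix is then $\sum_v\rho_v\rho_v^\top/\omega_v$, where $\rho_v$ is, up to scale, a generic vector on the *family* $\{v\}\cup\mathrm{pa}(v)$.

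Expand the minor with rows $I$ and columns $I'$ by the Cauchy–Binet formula. Different sets of families give different monomials in the $1/\omega_v$. So the minor is nonzero exactly when some set of families has both $I$ and $I'$ as systems of distinct representatives.

Group the families as follows. Each $\{x_k,L_k\}$ is a group by itself in both graphs. *Link $k$* consists of the three families contained in $\{L_k,y_k,z_k,L_{k+1}\}$. Call a pair of sets *feasible* for a group if both represent the same subset of its families. The minor is nonzero exactly when $I$ and $I'$ can be partitioned among the groups so that each group receives a feasible pair.

In $\mathcal G_\to$, link $k$ consists of $\{y_k,L_k\}$, $\{z_k,L_k\}$ and $\{y_k,z_k,L_{k+1}\}$. By inspection, all pairs of subsets of its four nodes with equal size at most three are feasible, except, in either order,
$$(\{L_k\},\{L_{k+1}\})\qquad\text{and}\qquad(\{y_k,L_{k+1}\},\{z_k,L_{k+1}\}).$$
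The first pair is also infeasible in $\mathcal G_\leftarrow$. Call the second *bad*.

Start from a feasible partition for $\mathcal G_\leftarrow$. If link $k$ is bad, move $L_{k+1}$ from both of its sets to both sets of link $k+1$. If those now have size four, move $L_{k+2}$ on to link $k+2$, and continue. This stops at the latest on returning to link $k$. Every link $l$ that received a node ends with sets of size at most three that both contain $L_l$, so it is feasible for $\mathcal G_\to$. We have removed a bad link and created none. Repeating gives a feasible partition for $\mathcal G_\to$. The converse is symmetric. ∎

Hence no method based only on tetrads, vanishing partial correlations or higher rank constraints can find the clusters or the direction of this loop.

### 5.2 The conditions on parents are needed

Without (d), the graph $\{1,2,3\}\leftarrow L_1\to4\to L_2\to\{5,6,7\}$ cannot be told from the one with $L_1\leftarrow4\leftarrow L_2$, since the two trees are Markov equivalent. Without (e), a single factor with three children, two of which are also its parents, has eight parameters but only six covariances. Condition (f) is more delicate.

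**Proposition 2.** *There are 27 graphs satisfying (a)–(e), with equally many edges, such that each has a nonempty open set of parameters whose covariance matrices are reproduced by all the others.*

*Proof.* Take six clusters of size three, indexed modulo 6. Let $\mathcal H$ be the graph in which $P_k$ consists of all observed nodes outside $C_k$. For $k=1,2,3$, choose $j_k\in C_{k+3}$ and delete the edge $j_k\to L_k$. This gives 27 graphs $\mathcal H_j$.

Choose a parameter $\theta^*$ with $b_k$ small and supported on $C_{k-1}\cup C_{k-2}$, such that $a_k,b_{k+1},b_{k+2}$ restrict to a basis on each $C_k$. It belongs to every $\mathcal H_j$. For a parameter $\theta$ of $\mathcal H$, consider the following equations in $Q\in O(6)$:

- row $k$ of $QW$, restricted to $C_k$, is proportional to $a_k$ (twelve equations);
- $(QW)_{k,j_k}=0$ for $k=1,2,3$ (three equations).

They hold at $(\theta^*,I)$. Linearize there in a skew-symmetric direction $\Omega$. The first group forces $\Omega_{k,k+1}=\Omega_{k,k+2}=0$ for all $k$. The second then forces $\Omega_{k,k+3}=0$, so $\Omega=0$.

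Since $\dim O(6)=15$, the implicit function theorem gives a solution $Q$ near $I$ for every $\theta$ near $\theta^*$. Replacing $W$ by $QW$ preserves $W^\top W$. It only rescales each $a_k$, so it also preserves $J$. Thus every $\mathcal H_j$ reproduces $\Sigma(\theta)$ for all $\theta$ near $\theta^*$. ∎

## 6 Discussion

The identifiability of LFCMs does not depend on a causal order. Three children per factor and one absent edge per pair of clusters, together with (d) and (e), allow arbitrarily entangled loops to be identified. In particular, within this class the presence of feedback can be decided from observational Gaussian data. Proposition 1 shows that recovering the loops requires information beyond the ranks of submatrices.

**Limitations.** Uniqueness holds within the class of Definition 1, not among all linear models. Our estimator searches over graphs and solves a nonconvex problem for each, whereas the acyclic algorithm of Squires et al. runs in polynomial time. The three stages do not directly give a faster method, because they use the tangent space, which is not observed. We give no finite-sample bounds or experiments. Finally, the graphs of Proposition 2 share their clusters, and we do not know whether the clusters alone remain identifiable without (f).

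## References

C. Améndola, P. Dettling, M. Drton, F. Onori, and J. Wu. Structure learning for cyclic linear causal models. *UAI*, 2020.

M. S. Bartlett. The statistical conception of mental factors. *British Journal of Psychology*, 28, 1937.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

R. Cai, F. Xie, C. Glymour, Z. Hao, and K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

X. Dong, B. Huang, I. Ng, X. Song, Y. Zheng, S. Jin, R. Legaspi, P. Spirtes, and K. Zhang. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.

X. Dong, I. Ng, H. Dai, J. Sun, X. Song, P. Spirtes, and K. Zhang. Score-based greedy search for structure identification of partially observed causal models. *ICLR*, 2026. arXiv:2510.04378.

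M. Drton, B. Hollering, and J. Wu. Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821, 2023.

A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.

B. Hollering and S. Sullivant. Identifiability in phylogenetics using algebraic matroids. *Journal of Symbolic Computation*, 104, 2021.

S. Khorasani, A. Najar, S. Salehkaleybar, and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.

I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, and K. Zhang. Score-based causal discovery of latent variable causal models. *ICML*, 2024.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 7, 2006.

P. Spirtes. Calculation of entailed rank constraints in partially non-linear and cyclic models. *UAI*, 2013.

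C. Squires, A. Yun, E. Nichani, R. Agrawal, and C. Uhler. Causal structure discovery between clusters of nodes induced by latent factors. *CLeaR*, 2022. arXiv:2207.01237.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

S. Wang. Nonlinearity, feedback and uniform consistency in causal structural learning. arXiv:2308.07520, 2023.

## Appendix A. Genericity of Assumptions 1–4

The entries of $\Sigma$ and of the matrices (2) are rational in $(D,a,b)$. Hence a lower bound on a rank holds generically once it holds at one parameter. We mostly use parameters with weak edges.

Let $\mathbf 1_k$ be the indicator vector of $C_k$. Fix vectors $h_k\in\mathbb R^{P_k}$ and positive numbers $\mu(i)$ that sum to one on each cluster. For small $t>0$, set
$$a_k=\mathbf 1_k,\qquad b_k=-th_k,\qquad D_{ii}=(1+t)/\mu(i).$$
Then $\sigma_k=1+t$, and $\mu$ agrees with its earlier definition. Write $T(t)$ and $T^+(t)$ for the resulting spaces.

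Let $T_0$ be the space of matrices
$$M=\Delta+\sum_k\big[\mathbf 1_k\odot g_k+(\mathbf 1_k+h_k)\odot f_k\big],$$
with $\Delta$ diagonal, $f_k\in\mathbb R^{C_k}$ and $g_k\in\mathbb R^{P_k}$. Put $f=\sum_kf_k$. Let $T_0^+$ be the subspace where $\Delta$ and $f$ vanish on $R$. Its elements vanish on $R\times R$. Neither space depends on $\mu$. By (e), the off-diagonal entries of $M$ are
$$M_{ij}=f(i)+f(j)\qquad(i\ne j\text{ in }C_k),\tag{5}$$
$$M_{ij}=g_k(j)+g_l(i)+h_k(j)f(i)+h_l(i)f(j)\qquad(i\in C_k,\ j\in C_l,\ k\ne l).\tag{6}$$

Call a block $M_{C_k,C_l}$ with $k\neq l$ *additive* if its entries have the form $u(i)+v(j)$. An additive block with at most two nonzero entries has a zero row and a zero column, by (c), and therefore vanishes.

**Lemma 2.** *We have $\dim T_0=d(\mathcal G)$. As $t\to0$, a basis of $T(t)$ converges to a basis of $T_0$, and a basis of $T^+(t)$ converges to a basis of $T_0^+$.*

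*Proof.* Suppose $M=0$. Then (5) and (c) give $f=0$. By (6), for each $k\ne l$ there is a constant $\gamma$ with $g_k=\gamma$ on $C_l$ and $g_l=-\gamma$ on $C_k$. By (f), $\gamma=0$. So all $g_k$ and $\Delta$ vanish. Hence $\dim T_0=d(\mathcal G)$, and $\dim T_0^+$ is the number of matrices (2) that belong to non-sources.

It remains to obtain the generators as limits. The matrix $Y_k=w_k\odot a_k=2\cdot\mathbf 1_k\mathbf 1_k^\top-t\,\mathbf 1_k\odot h_k$ lies in $T_k$. For $j\in P_k$ and $i\in C_k$,
$$w_k\odot e_j\to\mathbf 1_k\odot e_j,\qquad A_i+\tfrac12\mu(i)^2Y_k\to E_{ii},$$
$$t^{-1}\big(\sigma_k\mu(i)Y_k-B_i\big)\to(\mathbf 1_k+h_k)\odot e_i-\mu(i)\,\mathbf 1_k\odot h_k .$$
These limits span $T_0$, and those from non-sources span $T_0^+$. Their numbers equal the dimensions just computed. ∎

Consequently, fixed matrices that are independent modulo $T_0^+$ are independent modulo $T^+(t)$ for small $t$. Also, for any fixed space $U$ and any choice of the $h_k$, generically $\dim(T\cap U)\le\dim(T_0\cap U)$.

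**Proposition 3.** *Assumption 1 holds generically.*

*Proof.* Lemma 2 gives $\dim T=d(\mathcal G)$. If $S=C_k$ is a source, then $X_S$ follows a one-factor model, so its tetrads vanish. The $2|S|$ matrices $A_i,B_i$ with $i\in S$ are independent and supported on $S\times S$.

Conversely, suppose that $S$ is not a source. We may assume that its tetrads vanish identically. Then $S$ does not contain two nodes from each of two clusters, since these give a nonzero tetrad when $\beta=0$. Nor does $S$ contain two children $i,j$ and two parents $y,z$ of one factor $L_k$. Indeed, $y$ and $z$ would lie in different clusters. Keeping only $\beta_k(y)$ and $\beta_k(z)$ nonzero would then give $\Sigma_{ij}\Sigma_{yz}=0\ne\Sigma_{iz}\Sigma_{yj}$.

Let $N$ be the dimension of the space of $M\in T_0$ supported on $S\times S$. It suffices to choose the $h_k$ so that $N<2|S|$. By (5), $f$ vanishes on every cluster that meets $S$ in at most one node. If all clusters do so, take $h=0$. The blocks (6) are then additive with at most one nonzero entry, so $N=|S|$.

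Otherwise, exactly one cluster $C_k$ has at least two nodes in $S$. Every other cluster has at least two nodes outside $S$, and the blocks between two such clusters vanish as before.

*Suppose that $C_k$ is a source.* Take $h=0$. Each block $M_{C_k,C_l}$ has identical columns, one of which is zero, so it vanishes. If $C_k\subsetneq S$, then $N\le|S|+|C_k|<2|S|$. If instead some $x\in C_k$ lies outside $S$, then (5) gives $f(i)=-f(x)$ for all other $i\in C_k$, so $N\le|S|+1$.

*Suppose that $C_k$ is not a source.* By (d) and the restriction on $S$ above, some $y\in P_k$ lies outside $S$. Take $h_k=e_y$ and all other $h_l=0$. Choose $x\ne y$ outside $S$ in the cluster of $y$. Subtracting the zero columns $x$ and $y$ in (6) shows that $f$ is constant on $C_k$. Each block $M_{C_k,C_l}$ is now additive with a zero column, so its rows are identical. Therefore $N\le|S|+1+|S\setminus C_k|<2|S|$. ∎

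For Assumption 2, use (d) to choose distinct $y_k,z_k\in P_k$ for each non-source, and take
$$h_k=e_{y_k}+2e_{z_k}.\tag{7}$$

**Lemma 3.** *Under (7), any $M\in T_0^+$ with at most two nonzero entries above the diagonal is diagonal.*

*Proof.* If $f=0$, the entries (5) vanish. The blocks (6) are additive, so they vanish too.

Suppose $f_k\ne0$, so that $C_k$ is not a source. By (5), there is a nonzero entry above the diagonal within $C_k$. Moreover $f$ is not constant on $C_k$, or there would be at least three such entries.

Consider $l\ne k$ with $f_l=0$. By (6), if $j,j'\in C_l$ and $h_k(j)\ne h_k(j')$, then columns $j$ and $j'$ of $M_{C_k,C_l}$ differ, so they are not both zero. On $C_l$, the vector $h_k$ takes $1+|\mathrm{supp}(h_k)\cap C_l|$ distinct values. Hence
$$M_{C_k,C_l}\text{ has at least }|\mathrm{supp}(h_k)\cap C_l|\text{ nonzero entries.}\tag{8}$$
If $f$ vanished outside $C_k$, we would obtain three nonzero entries in total, a contradiction.

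So $f_l\ne0$ for exactly one other index $l$. Each of $C_k$ and $C_l$ contains exactly one nonzero entry above the diagonal, and all blocks (6) vanish. By (8) applied to $l$, we have $\mathrm{supp}(h_l)\subseteq C_k$. Thus $h_l$ takes three values on $C_k$.

If the nonzero entry within $C_k$ is $M_{uv}$, then (5) gives $f(x)=-f(u)=-f(v)$ for all other $x\in C_k$. So $f$ takes at most two values on $C_k$. Choose $j,j'\in C_l$ with $f(j)\ne f(j')$. Subtracting these two zero columns in (6) expresses $h_l$ on $C_k$ as an affine function of $f$. Then $h_l$ takes at most two values on $C_k$, a contradiction. ∎

**Proposition 4.** *Assumption 2 holds generically.*

*Proof.* By (3), for $i$ in a non-source $C_k$,
$$E_{ii}\equiv t^2\mu(i)^2H_k\pmod{T^+(t)},\qquad\text{where }H_k=h_kh_k^\top.\tag{9}$$
The matrix $H_k$ has exactly one nonzero entry above the diagonal, so $H_k\notin T_0^+$ by Lemma 3. This proves the first claim.

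For the second, we must make $H_k$ and $H_m$ independent modulo $T^+(t)$, for given non-sources $k\ne m$. If the pairs in (7) can be chosen to differ, this follows from Lemmas 2 and 3.

The remaining case is $P_k=P_m=\{y,z\}$. Take $h_k=e_y+2e_z$ and $h_m=e_z+2e_y$. Then $H_m-H_k=3(E_{yy}-E_{zz})$, so we need $H_k$ and $E_{yy}-E_{zz}$ to be independent.

Suppose first that $y$ or $z$ lies in $R$. If a combination of these two matrices lies in $T_0^+$, the coefficient of $H_k$ is zero by Lemma 3. The other coefficient is zero because elements of $T_0^+$ vanish on $R\times R$.

Otherwise $y\in C_l$ and $z\in C_{l'}$ for non-sources $l,l'$, possibly equal. By (9), $E_{yy}-E_{zz}$ is congruent to a nonzero multiple of
$$H_l-\big(\mu(z)/\mu(y)\big)^2H_{l'}.$$
Since $y\notin P_l$, the vectors $h_k$ and $h_l$ have different supports. By Lemma 3, $H_k$ and $H_l$ are independent modulo $T_0^+$. This space does not depend on $\mu$, so we may take $\mu(z)/\mu(y)$ small enough that $H_k$ and the displayed matrix are also independent modulo $T_0^+$. Lemma 2 completes the proof. ∎

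**Proposition 5.** *Assumption 3 holds generically.*

*Proof.* Replacing $\lambda$ by $\mu$ rescales the two covariances and makes them rational in $(D,a,b)$. Take all $\lambda(i)=\psi(i)=1$, $\beta_k=e_y$, and all other $\beta_l=0$. Then $\mathrm{Cov}(X_i+X_j,\,X_y\pm X_x)=2(2\pm1)\ne0$. ∎

**Proposition 6.** *Assumption 4 holds generically.*

*Proof.* If $i\in P_l$, then $c_l$ has no effect on (4), so we set it to zero. We show that the remaining linear system in $(c,\Omega)$ generically has only the zero solution. This is a rank condition, so one parameter suffices.

Take $a_l=\mathbf 1_l$ for all $l$, take $b_l=0$ for $l\ne k$, and let $b_k$ have distinct entries on $P_k$. The vector in (4) is
$$v_l=c_le_i+\sum_m\Omega_{lm}\mathbf 1_m+\Omega_{lk}b_k .$$
Let $m\ne k$. If some $j\in C_m$ is not in $P_k$, then $0=v_k(j)=\Omega_{km}$. If $C_m\subseteq P_k$, then $v_m=\Omega_{mk}b_k$ on $C_m$. This must be constant, so again $\Omega_{km}=0$.

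For distinct $l,m\ne k$, condition (f) gives, after possibly exchanging them, a node $j\in C_m\setminus P_l$. Then $0=v_l(j)=\Omega_{lm}$. Thus $\Omega=0$. Finally, $c_le_i\in\mathbb R\mathbf 1_l+\mathbb R^{P_l}$ with $i\notin P_l$ forces $c_l=0$. ∎

## Appendix B. Proof of Theorem 1

Primes denote quantities belonging to $(\mathcal G',\theta')$. We use the following standard facts (Bochnak et al., 1998, §§2.8, 3.3). Semialgebraic maps do not increase dimension, and Zariski closure preserves it. A proper subvariety of an irreducible real variety has smaller dimension. Outside a proper subvariety, its singular locus, an irreducible variety of dimension $d$ is a $d$-dimensional manifold.

**Reduction to a common tangent space.** Let $V(\mathcal G)$ be the real Zariski closure of the set of precision matrices of $\mathcal G$. It is irreducible because (1) is rational, and it has dimension $d(\mathcal G)$ by Proposition 3.

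Consider the finitely many $\mathcal G'$ with $|\mathcal G'|\le|\mathcal G|$, including $\mathcal G$ itself. If $V(\mathcal G')\ne V(\mathcal G)$, then their intersection is a proper subvariety of $V(\mathcal G)$, since $d(\mathcal G')\le d(\mathcal G)$. If $V(\mathcal G')=V(\mathcal G)$, then the parameters of $\mathcal G'$ excluded in Appendix A map into a proper subvariety. For generic $\theta$, the matrix $\Theta$ avoids all these subvarieties and the singular locus.

Now suppose $\Sigma(\theta')=\Sigma(\theta)$. Then $V(\mathcal G')=V(\mathcal G)$, and Assumptions 1–4 hold on neighborhoods of both $\theta$ and $\theta'$. Both parametrizations are local diffeomorphisms onto a neighborhood of $\Theta$ in this variety. In particular $T'=T$, and there is a diffeomorphism between neighborhoods of $\theta$ and $\theta'$ that preserves the precision matrix.

**First stage.** The criterion in Assumption 1 involves only $\Sigma$ and $T$, so the two graphs have the same sources. For distinct $i,j,u$ in a source, $\Sigma_{ij}=\lambda(i)\lambda(j)$ and $\lambda(i)^2=\Sigma_{ij}\Sigma_{iu}/\Sigma_{ju}$. Hence $\lambda_k'=\pm\lambda_k$ on every source.

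The terms of (1) that belong to sources sum to $(\Sigma_{R,R})^{-1}$, padded with zeros. So the differential of the map $\Theta\mapsto\Theta-((\Theta^{-1})_{R,R})^{-1}$ sends $T$ onto $T^+$. The same holds for $\mathcal G'$, and the two models therefore share $T^+$.

**Second stage.** By (3) and Assumption 2, distinct nodes $i,j\notin R$ share a cluster exactly when $E_{ii}$ and $E_{jj}$ are dependent modulo $T^+$. Thus all clusters agree, and we label them alike. As $E_{ii}\notin T^+$, relation (3) also determines $\mu(i)^2/\mu(j)^2$. So within every cluster,
$$\lambda'(i)/\lambda'(j)=\pm\lambda(i)/\lambda(j).$$

Suppose that the minus sign occurs for some $i,j\in C_k$. Then $C_k$ is not a source, and $\lambda(j)X_i+\lambda(i)X_j$ is a contrast for $\theta'$. Choose $y\in P_k$ and another node $x$ in the cluster of $y$. One of $\lambda(x)X_y\pm\lambda(y)X_x$ is also a contrast for $\theta'$. Contrasts from different clusters are uncorrelated, which contradicts Assumption 3.

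Hence $\lambda_k'$ is proportional to $\lambda_k$ for all $k$, and the models have the same contrasts. For distinct $i,j,u$ in a cluster,
$$\mathrm{Cov}\big(\lambda(j)X_i-\lambda(i)X_j,\ \lambda(u)X_i-\lambda(i)X_u\big)=\lambda(j)\lambda(u)\psi(i).$$
Computing the same covariance under $\theta'$ gives $\psi'=\psi$. It follows that $a_k'=r_ka_k$ for some $r_k\ne0$, and that $J'=J$. By Lemma 1, $W'=QW$ for an orthogonal matrix $Q$.

**Third stage.** The first two stages apply to every pair of nearby parameters matched by the diffeomorphism. Therefore the differentials of $\theta\mapsto(J,W^\top W)$ and $\theta'\mapsto(J',W'^\top W')$ have the same image.

Fix $i\in C_k$. Differentiating in $a_k(i)$ and in $a_k'(i)$ shows that this image contains
$$(F_i,\ w_k\odot e_i)\qquad\text{and}\qquad(r_k^{-1}F_i,\ w_k'\odot e_i).$$
Here we used that $J$ is homogeneous of degree zero in $a_k$. Taking a linear combination, we find a first-order variation $\delta$ of $\theta$ with
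$$\delta J=0,\qquad\sum_lw_l\odot\delta w_l=(r_kw_k'-w_k)\odot e_i.\tag{10}$$

For distinct $u,v\in C_l$ we have $J_{uv}=-\sigma_la_l(u)a_l(v)$. So $\delta J=0$ implies that $\delta a_l(u)/a_l(u)+\delta a_l(v)/a_l(v)$ is the same for all such pairs. By (c), $\delta a_l$ is proportional to $a_l$. Hence $\delta w_l\in\mathbb Ra_l+\mathbb R^{P_l}$.

Write $r_kw_k'-w_k=\sum_lc_lw_l$, so that $c_k=r_kQ_{kk}-1$. Let $Z$ have rows $(\delta w_l-c_le_i)^\top$. By (10), $W^\top Z+Z^\top W=0$. Since $W$ has full row rank, $Z$ vanishes on the kernel of $W$. Thus $Z=\Omega W$ for some $\Omega$, and substitution shows that $\Omega$ is skew-symmetric. So $(c,\Omega)$ satisfies (4), and Assumption 4 gives
$$r_kQ_{kk}=1.$$

Exchanging the two models replaces $r_k$ by $r_k^{-1}$ and $Q$ by $Q^\top$. So also $r_k^{-1}Q_{kk}=1$, and $r_k=Q_{kk}=\pm1$ for every $k$. An orthogonal matrix with such a diagonal is diagonal. Therefore $(a_k',b_k')=\pm(a_k,b_k)$, which means $(\lambda_k',\beta_k')=\pm(\lambda_k,\beta_k)$.

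Finally, $\beta_k$ has support $P_k$ by Assumption 3, and likewise $\beta_k'$ has support $P_k'$. Hence $P_k'=P_k$ for all $k$, and $\mathcal G'=\mathcal G$. ∎
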